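# What the DOME Algorithm Estimates on a Fine Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DOME algorithm of Papadaki & Powell (2003) averages each observation into one cell and overwrites the cells that then violate monotonicity. On a fixed set of cells it converges to the means. We determine what it estimates when the cells are numerous. We assume uniform sampling, bounded observations whose law increases stochastically with position, and stepsizes such as $\alpha_k=k^{-\gamma}$ with $0<\gamma\le 1/2$. We also assume either that the support of each law is an interval, or that the laws increase strictly, as they do for binary responses with a strictly increasing success probability. If $n$ iterations are run on at least $\alpha_n^{-1}\log^{14}(1/\alpha_n)$ cells, then at all but countably many positions the estimate converges in probability to a location parameter $\theta$ that depends only on the local law. In general $\theta$ is not the mean. For a Bernoulli law with mean $p$ it is of order $\sqrt p$.

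---

Monotonicity is most valuable in estimation when there are many cells, since one observation then informs many estimates. The Discrete On-line Monotone Estimation (DOME) algorithm exploits it by moving the sampled cell towards the new observation and dragging along every cell that would otherwise be out of order. Papadaki & Powell (2003) establish convergence to strictly increasing means by showing that the dragging occurs only finitely often. This leaves open what the algorithm estimates when the grid is so fine that dragging remains a typical event.

We show that, under the assumptions of section 1, DOME then estimates a different function. If the observations at $x$ have law $F_x$, the estimate at $x$ converges to a number $\theta(F_x)$, except at countably many $x$ (theorem 1). This number does not depend on the stepsizes, the initial value or the slope of the regression function. For the Bernoulli law $B_p$ we prove $c\sqrt p\le\theta(B_p)\le 6\sqrt p$ with an absolute constant $c>0$ (theorem 2), so small probabilities are overestimated by an unbounded factor. This happens even when every cell is sampled many times and averaging without the monotonicity step is consistent.

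Related algorithms are analysed by Topaloglu & Powell (2003) and Powell, Ruszczyński & Topaloglu (2004), who keep the slopes of a concave function monotone. Jiang & Powell (2015) extend the DOME step to partially ordered states and dependent observations. These convergence theorems concern a fixed finite domain, and the limit is the one that would be obtained without the monotonicity step. We know of no earlier result that identifies the limit on a fine grid for asymmetric noise.

Our proof studies a local model of DOME. When all its steps equal $+1$, this model is Hammersley's process (Aldous & Diaconis 1995). With positive random steps it is the last passage model of Cator & Pimentel (2011), and with symmetric steps $\pm1$ it corresponds to the stick model of Ekhaus & Seppäläinen (1996). With general steps of both signs it mixes maxima and minima, like the value of a two-player game. Garnier & Ziliotto (2023) prove that i.i.d. oriented games on a lattice have a limit value, by combining concentration with approximate subadditivity. Our proposition 1 follows their scheme, with concentration obtained from the sprinkling idea of percolation theory (Grimmett 1999, chapter 2).

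A limiting speed for the local model would not by itself give a limit for DOME. The speed could vanish for a whole interval of values of the estimate, and the algorithm could stall anywhere in that interval. The main technical contribution of this paper is an argument that excludes such stalling (lemma 3.4 and proposition 2).

Section 1 gives the assumptions and defines $\theta$, and section 2 states the algorithm. Section 3 contains the proofs, and section 4 concludes.

## 1 Definitions

The observations $(X_k,W_k)$, $k\ge1$, are i.i.d. The position $X_k$ is uniform on $(0,1)$, and given $X_k=x$ the response $W_k$ has law $F_x$ on $[0,1]$. We use the same symbol for a law and its distribution function. With $S$ cells, the cell of $x$ is the point $[x]_S=\lceil Sx\rceil/S$. We allow $S=\infty$, with $[x]_\infty=x$.

**Assumptions**

1. $F_x$ is stochastically nondecreasing in $x$.
2. One of the following holds.
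   - (a) The support of every $F_x$ is an interval, possibly a single point.
   - (b) For all $x<x'$, $\inf_{0\le t<1}\,(F_x(t)-F_{x'}(t))>0$.
3. The stepsizes $\alpha_k\in(0,1]$ are nonincreasing, $\sum\alpha_k^2=\infty$, and $\sum\alpha_k^q<\infty$ for some finite $q$.
4. A run of $n$ iterations uses $S_n$ cells, where $S_n\ge\alpha_n^{-1}\log^{14}(1/\alpha_n)$ for large $n$.

Case (a) includes bounded additive noise with a positive density on an interval. Case (b) includes binary responses with a strictly increasing success probability. The condition $\sum\alpha_k^2=\infty$ is the opposite of the usual one, and proposition 4 shows that it cannot be dropped.

For a nondecreasing function $h$, the *push* at $x$ with step $\delta$ is the nondecreasing function

$$
(P_{x,\delta}h)(y)=\begin{cases}h(y)\vee(h(x)+\delta)&y>x,\\ h(x)+\delta&y=x,\\ h(y)\wedge(h(x)+\delta)&y<x.\end{cases}\tag{1}
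$$

The following properties are immediate. The third is the mechanism behind proposition 1 of Papadaki & Powell (2003).

- **(P1)** If $h\le g$ and $h(x)+\delta\le g(x)+\delta'$, then $P_{x,\delta}h\le P_{x,\delta'}g$. Pushes commute with adding constants, and a zero step has no effect. Hence changing the initial function, or one step in a sequence of pushes, by at most $\eta$ changes the outcome by at most $\eta$.
- **(P2)** If a push changes the value at $y$, the new value is $h(x)+\delta$, and $|h(x)-h(y)|\le|\delta|$.
- **(P3)** Pushes located in an interval $J$ act on $h|_J$ without reference to the values outside $J$. Pushes to the left of $J$ can only raise $h|_J$, and pushes to the right can only lower it.

Let $\nu$ be a finite measure on $[-1,1]$, and take Poisson points $(x,t,\delta)$ with intensity $dx\,dt\,\nu(d\delta)$. The *free process* $h_t$ on a bounded interval $I$ starts from a nondecreasing function $\varphi$ and applies $P_{x,\delta}$ at time $t$ for each point with $x\in I$. The version with *mesh* $w\in(0,1]$ lives on $I\cap w\mathbb Z$, with $dx$ replaced by mass $w$ at each site. Unless a mesh is mentioned we mean the continuous version, and put $w=0$. Processes on different intervals use the same points.

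Let $H_t(y)$ be the limit, as the integer $R\to\infty$, of the free process on $[-R,R]$ with *linear data* $\varphi(x)=x$. Section 3.1 shows that this limit exists. Put

$$v_t(\nu)=E\,H_t(0).$$

Multiplying $\nu$ by a constant only rescales time. Write $\nu\preceq\nu'$ if, for all $r>0$,

$$\nu((r,\infty))\le\nu'((r,\infty))\quad\text{and}\quad\nu((-\infty,-r))\ge\nu'((-\infty,-r)).$$

After zero steps are added to equalize the masses, this is stochastic order. So (P1) gives $v_t(\nu)\le v_t(\nu')$.

Let $\nu^{[s]}$ be obtained from $\nu$ by multiplying the rate of positive steps by $e^{s}$ and that of negative steps by $e^{-s}$. This operation preserves $\preceq$ and is increasing in $s$. We say that

- $\nu$ *falls* if $\limsup_{t\to\infty}v_t(\nu^{[s]})/t<0$ for some $s>0$;
- $\nu$ *rises* if $\liminf_{t\to\infty}v_t(\nu^{[-s]})/t>0$ for some $s>0$.

No measure does both. *Reflection*, which reverses both positions and values, exchanges the two notions. Finally, let $F-b$ be the law of $W-b$ when $W$ has law $F$, and define

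$$
\theta(F)=\inf\{b\in[0,1]:F-b\text{ falls}\},\qquad
\underline\theta(F)=\sup\{b\in[0,1]:F-b\text{ rises}\},\tag{2}
$$

with $\inf\emptyset=1$ and $\sup\emptyset=0$. Both are nondecreasing in the stochastic order, and $\underline\theta\le\theta$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Algorithm on a fine grid

In this notation the algorithm of Papadaki & Powell (2003) reads as follows.

**DOME with $S$ cells**

**Step 1** Choose $w^0\in[0,1]$, and set $V_0\equiv w^0$ and $k=1$.

**Step 2** Observe $(X_k,W_k)$. With $x=[X_k]_S$ and $\delta=\alpha_k(W_k-V_{k-1}(x))$, set $V_k=P_{x,\delta}V_{k-1}$.

**Step 3** If $k<n$, increase $k$ by one and repeat step 2. Otherwise report $V_n^S(x)=V_n([x]_S)$.

All estimates stay in $[0,1]$.

The choice $\alpha_k=k^{-1/4}$, $S=S_n=\lceil n^{1/3}\rceil$ satisfies assumptions 3 and 4, and each cell is then sampled about $n^{2/3}$ times. Without the monotonicity step, the mean squared error $e_k$ of a cell about its mean would satisfy $e_k\le(1-\alpha_k/S)e_{k-1}+\alpha_k^2/S$. This gives $e_n\le e^{-n\alpha_n/(2S)}+\alpha_{\lfloor n/2\rfloor}\to0$. The bias found below is therefore caused by the monotonicity step.

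## 3 Convergence of the algorithm

Section 3.1 collects three estimates for the free process. Section 3.2 outlines the convergence proof and section 3.3 carries it out. Section 3.4 bounds the limit for binary observations.

### 3.1 Some technical results

A *chain* is a sequence of Poisson points with increasing times and nondecreasing positions. If $\nu$ has mass $\lambda$, the expected number of chains of $m$ points in an interval of length $\ell$ during time $T$ is at most

$$\frac{(\lambda T(\ell+mw))^m}{(m!)^2}\le\Big(\frac{e^2\lambda T(\ell+mw)}{m^2}\Big)^m.\tag{3}$$

In the next two lemmas $\nu$ has mass at most 3, the mesh is any $w\in[0,1]$, and $\varphi(y)-\varphi(x)\ge\sigma(y-x)$ for $x<y$, where $0<\sigma\le1$. Constants depend only on $\sigma$.

**Lemma 3.1** *For $T\ge1$, $K\ge CT$ and any interval $J$ of length one,*
$$P\big(|h_t(y)-\varphi(y)|>K\text{ for some }y\in J\cap I,\ t\le T\big)\le(CT/K)^K.$$

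**Proof:** Replacing every step by $+1$ raises the process. After this replacement, tracing changes backwards with (P2) shows that $h_t(y)$ equals either $\varphi(y)$ or $\varphi(x_1)+m$, for a chain with positions $x_1\le\dots\le x_m\le y$. If it exceeds $\varphi(y)+K$, then $m>K$ and $y-x_1<m/\sigma$. By (3) with $\ell=1+m/\sigma$, the probability of this is at most $\sum_{m>K}(CT/m)^m$. Reflection gives the same bound for downward deviations. Enlarging $C$ completes the proof. *Q.E.D.*

In particular, for $t\le T$ the variable $h_t(y)-\varphi(y)$ has $L^2$ norm at most $CT$, and each of its exponential moments is bounded uniformly in $I$ and $y$.

**Lemma 3.2** *Let $T$ be large and $I\supseteq[-T^4,T^4]$. With probability at least $1-e^{-T}$, the free processes on $I$ and on $[-T^4,T^4]$, both started from $\varphi$, agree at $0$ for all $t\le T$.*

**Proof:** By lemma 3.1 there is $K=CT$ such that, with probability at least $1-e^{-T}/2$, both processes stay within $K$ of $\varphi$ on $[-T^4,T^4]$ up to time $T$. Put $D=1+(2K+2)/\sigma$. On this event, (P2) and monotonicity show that a push which changes the value at $y$, where $|y|\le T^4-D$, is located within $D$ of $y$.

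Consider the first disagreement at such a $y$. It is caused by a push at some $x$ with $|x-y|\le D$, and the processes must already disagree at $x$. A disagreement at $0$ therefore gives $m=\lfloor T^4/D\rfloor$ points with decreasing times, each within $D$ of the previous position, starting from $0$. The expected number of such sequences is at most $(3(2D+1)T)^m/m!$. Since $D$ is of order $T$ and $m$ of order $T^3$, this is less than $e^{-T}/2$. *Q.E.D.*

By the Borel–Cantelli lemma, the limit $H_t(y)$ exists almost surely, and $H_t(y)-y$ has the law of $H_t(0)$. Moments and exponential moments converge by lemma 3.1. Moreover, a process with linear data on an interval containing $[y-T^4,y+T^4]$ agrees with $H_t(y)$ for all $t\le T$ with probability at least $1-2e^{-T}$.

**Lemma 3.3** *For $s>0$, the process with step measure $\nu$ satisfies*
$$E\,e^{sH_t(0)}\le e^{s\,v_t(\nu^{[s]})},\qquad E\,e^{-sH_t(0)}\le e^{-s\,v_t(\nu^{[-s]})}.$$

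**Proof:** Work on a bounded interval, where the total jump rate is finite. Let $u_r(h)$ be the expectation of $h_t(0)$ under $\nu^{[s]}$ given $h_r=h$. By (P1), the increment $\Delta=u_r(P_{x,\delta}h)-u_r(h)$ lies in $[0,1]$ if $\delta\ge0$ and in $[-1,0]$ if $\delta\le0$. The backward equation is
$$\partial_ru_r(h)=-\iint e^{s\,\mathrm{sgn}\,\delta}\Delta\;dx\,\nu(d\delta).$$
Hence, when $h_r$ evolves under $\nu$,
$$\frac{d}{dr}E\,e^{su_r(h_r)}=E\Big[e^{su_r(h_r)}\iint\big(e^{s\Delta}-1-se^{s\,\mathrm{sgn}\,\delta}\Delta\big)\,dx\,\nu(d\delta)\Big].$$
The integrand is nonpositive by the mean value theorem. Comparing $r=t$ with $r=0$ and letting the interval grow gives the first inequality. The second is its reflection. *Q.E.D.*

### 3.2 Sketch of the convergence proof

Where its estimate is near $b$, DOME resembles a rescaled free process with step law $F_x-b$.

**Step 1** A mean displacement below $-C\log T$ at a single large time $T$ forces a negative speed, after a slight change of rates (proposition 1).

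**Step 2** A free process cannot remain in a band of logarithmic width on both sides of a point across which no push acts (lemma 3.4).

**Step 3** If step 1 applied in neither direction over an interval of values of $b$, the process would remain in such a band. Differentiating in $b$ then produces a point whose value stays unchanged for a long time, contradicting step 2 (proposition 2).

**Step 4** If $F_{x'}-b$ falls, a descending barrier pushes DOME down to $b$ on the left of $x'$ (proposition 3). Together with its reflection and step 3, this gives the limit.

### 3.3 Proof of convergence

**Proposition 1** *There are absolute constants $C,T_0$ with the following property. If $0<s\le1$, $T\ge T_0$, and $\nu^{[-r]}$ has mass at most 3 for $0\le r\le s$, then*
$$\limsup_{t\to\infty}\frac{v_t(\nu^{[-s]})}{t}\le\frac{v_T(\nu)+Cs^{-1}\log T}{T}.$$

**Proof:** We first show that
$$\frac{v_t(\nu^{[-s]})}{t}\le\frac{v_T(\nu)+Cs^{-1}\log T}{T}\qquad\text{for }T^2\le t\le T^4.\tag{4}$$
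Put $R=\lceil T^4\rceil$, $L=\lceil T^{17}\rceil$, $m=\lfloor t/T\rfloor$ and $u=v_T(\nu)+30s^{-1}\log T$. Use the step measure $\nu^{[-s]}$. Let $h$ be the free process on $[-L,L]$ with linear data. Let $g^i$ be the free process on $[-L-R,L-iR]$ started from linear data at time $iT$.

For $0\le i<m$ and each integer $y\in[-L,L-(i+1)R]$, lemmas 3.2 and 3.3 give
$$P\big(g^i_{(i+1)T}(y)>y+u\big)\le T^{-30}+2e^{-T}.$$
There are at most $3T^{20}$ of these events. If none occurs, then (P1), (P3) and induction give
$$h_{iT}(y)\le y+i(u+1)\qquad\text{for all real }y\in[-L,L-iR]\text{ and }i\le m.$$
Apply lemma 3.1 to $g^m$ for the remaining time, and lemma 3.2 to $h$. We find that $H_t(0)\le m(u+1)+CT$ with probability at least $1-T^{-9}$.

Since $\|H_t(0)\|_2\le Ct$ and $|v_T(\nu)|\le CT$, the Cauchy–Schwarz inequality shows that the exceptional event adds at most $CtT^{-9/2}\le C$ to the mean. Thus $v_t(\nu^{[-s]})\le(t/T)(u+1)+CT$, which gives (4).

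Now apply (4) successively with $T_j=T^{2^j}$ and $s_j=2^{-j-1}s$, $j\ge0$. The intervals $[T_j^2,T_j^4]$ cover $[T^2,\infty)$, the $s_j$ sum to $s$, and
$$\sum_j\frac{\log T_j}{s_jT_j}\le\frac{C\log T}{sT}.$$
Monotonicity of $v_t$ in the step measure completes the proof. *Q.E.D.*

For a step law $\nu$ and $M,\tau>0$, let $q_-$ be the supremum, over $L\ge1$ and all initial functions, of the probability that the free process on $[-L,0)$ satisfies $|h_t|\le M$ on $[-1,0)$ for all $t\le\tau$. Define $q_+$ in the same way with $(0,L]$ and $(0,1]$.

**Lemma 3.4** *Fix $\delta_0,C_0>0$. For all sufficiently large $\tau$, every $M\le C_0\log\tau$ and every probability measure $\nu$ with $\nu([\delta_0,1])\ge1/2$, we have $\min(q_-,q_+)\le3/4$.*

**Proof:** Suppose that processes $f$ on $[-L,0)$ and $g$ on $(0,L']$ satisfy their bounds on events $A$ and $B$, each of probability greater than $3/4$. We find a scale at which both have small increments, and then make them overlap at that scale.

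For $1\le j\le J=\lfloor(\log\tau)/4\rfloor$ put $r_j=4^{-j}$ and
$$a_j(t)=f_t(-r_j/2)-f_t(-2r_j),\qquad b_j(t)=g_t(2r_j)-g_t(r_j/2).$$
These numbers are nonnegative, and their sums over $j$ telescope. So $\sum_ja_j(t)\le2M$ on $A$ and $\sum_jb_j(t)\le2M$ on $B$. There is therefore a deterministic $j$ with
$$E\Big[1_A\int_0^\tau a_j\,dt\Big]+E\Big[1_B\int_0^\tau b_j\,dt\Big]\le\frac{4M\tau}{J}\le C_1\tau,\tag{5}$$
where $C_1$ depends only on $C_0$. Write $r=r_j$, and note that $r\ge\tau^{-1/2}$.

Inequality (5) involves only the separate laws of $f$ and $g$, so we may now choose their coupling. Use one Poisson process, and let a point at $x$ act on $g$ at $x$ and on $f$ at $x-r$, whenever these positions lie in the respective domains. Define
$$G_t=\inf_{0<x<r}\big(f_t(x-r)-g_t(x)\big).$$
Points in $(0,r)$ cannot decrease $G_t$, by (P1). By (P3), points further left can only raise $f$ on the overlap, and points further right can only lower $g$ there. Hence $G_t$ is nondecreasing.

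Let $E_t=\{|G_t|\le2M,\ a_j(t)+b_j(t)\le8C_1\}$. We have $P(A\cap B)>1/2$. By (5) and Markov's inequality, with probability at least $1/4$ both $A\cap B$ and $\int_0^\tau(a_j+b_j)\,dt\le4C_1\tau$ hold. In that case $E_t$ holds for at least half of $[0,\tau]$. Thus
$$\int_0^\tau P(E_t)\,dt\ge\tau/8.\tag{6}$$

Let $m=\lceil(8C_1+1)/\delta_0\rceil$. Consider the event that exactly $m$ points fall in $(-r,r)$ during $(t,t+1/r]$, and that they form a chain in $(-r,0)$ with steps at least $\delta_0$. It is independent of the past and has probability at least $c_1=e^{-2}2^{-m}/(m!)^2$. On this event, at time $t+1/r$ we have $f\ge f_t(-2r)+m\delta_0$ on $(-r,0)$ and $g\le g_t(2r)$ on $(0,r)$. If $E_t$ also holds, then
$$G_{t+1/r}\ge f_t(-r/2)-g_t(r/2)+1\ge G_t+1.$$

Let $\tilde G_t$ be $G_t$ truncated to $[-2M-1,2M+1]$. It is nondecreasing, and by (6)
$$\frac{4M+2}{r}\ge\int_0^\tau E[\tilde G_{t+1/r}-\tilde G_t]\,dt\ge\frac{c_1\tau}{8}.$$
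The left side is $O(\sqrt\tau\log\tau)$, so this is impossible for large $\tau$. *Q.E.D.*

**Proposition 2** *Let $F$ be any law on $[0,1]$, let $0\le b_1<b_2\le1$ and let $0<s\le1/3$. Then $(F-b_2)^{[-3s]}$ falls or $(F-b_1)^{[3s]}$ rises.*

**Proof:** Suppose that neither holds. Constants may now depend on $b_1,b_2,s$. Proposition 1 and its reflection give
$$v_t((F-b_2)^{[-s]})\ge-C\log t,\qquad v_t((F-b_1)^{[s]})\le C\log t\qquad(t\ge T_0).$$
Let $T$ be a large integer. By monotonicity, and lemma 3.1 for $t<T_0$,
$$|v_t((F-b)^{[r]})|\le C\log T\qquad\text{for }t\le T,\ b\in[b_1,b_2],\ |r|\le s.\tag{7}$$
Put $\delta_0=(b_2-b_1)/4$. After a reflection if necessary, $F$ gives mass at least $1/2$ to $[b_1+2\delta_0,1]$. Lemma 3.4 then applies to $F-b$ for every $b\in[b_1,b_1+\delta_0]$.

*(a) A path with few jumps.* Let $h^b$ be the free process on $I=[-T^5,T^5]$ with linear data and steps $W_i-b$, using the same points and marks $W_i\sim F$ for all $b$. Trace its value at position $0$ and time $T$ backwards. Stay at the current position until reaching the last push that changed its value, jump to the position of that push, and continue from just before it. If this path makes $N(b)$ jumps and ends at $z$, then (P2) gives
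$$h_T^b(0)=z+\sum_{i\text{ on the path}}(W_i-b).$$

The left side is continuous in $b$, and at each $b$ it equals one of finitely many affine functions. Its derivative is therefore $-N(b)$ except at finitely many $b$. By lemmas 3.1 and 3.2, $|E h^b_T(0)-v_T(F-b)|\le1$. So (7) gives
$$\int_{b_1}^{b_1+\delta_0}E\,N(b)\,db\le C\log T.$$
Fix a deterministic $b$ in this range with $E\,N(b)\le C\log T$, and write $h=h^b$. With probability tending to one as $T\to\infty$, the path makes at most $\log^2T$ jumps.

*(b) A narrow band.* By (7) and lemmas 3.2 and 3.3, there is $K=C\log T$ such that
$$P(|h_t(y)-y|>K-1)\le T^{-20}\qquad\text{for each }t\le T,\ |y|\le T.$$
Take a union bound over integers $y$ and times in $T^{-12}\mathbb Z$. The probability that some interval between consecutive grid times contains two points with positions in $I$ is at most $4/T$. Otherwise every state of the process is seen at a grid time. Hence, with probability tending to one,
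$$|h_t(y)-y|\le K\qquad\text{for all real }t\le T,\ |y|\le T.\tag{8}$$
A first moment bound also shows that, with probability tending to one, $0$ and the positions of the points in $I\times[0,T]$ are more than $T^{-9}$ apart from one another.

*(c) The contradiction.* Assume all these events, and put $\tau=\lfloor T^{1/3}\rfloor$. By (8) and (P2), each jump of the path has length at most $2K+2$, so the path stays in $[-T/2,T/2]$. One of its stays lasts at least $T/(1+\log^2T)>\tau^2+2$. Let $y$ be the position of this stay, and choose an integer $t_0$ such that $[t_0,t_0+\tau^2]$ lies strictly inside it. No push changes $h(y)$ during this period.

Apply lemma 3.4 with $M=K+1$. Suppose that $q_-\le3/4$, the other case being symmetric. Let $y'$ be the largest point of $T^{-9}\mathbb Z$ with $y'\le y$. No push is located in $[y',y]$ during the period. A push to the right of $y$ that leaves $h(y)$ unchanged also changes nothing to the left of $y$.

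Consequently, to the left of $y'$, the process $h$ coincides during the period with the free process on $[-T^5,y')$ started from $h_{t_0}$. By (8), the latter stays within $K+1$ of the constant $y'$ on $[y'-1,y')$ for time $\tau^2$. For fixed $(y',t_0)$, the Markov property bounds the probability that this restarted process does so by $(3/4)^\tau$. There are at most $T^{12}$ pairs $(y',t_0)$. An event whose probability tends to one thus has probability at most $T^{12}(3/4)^\tau\to0$, a contradiction. *Q.E.D.*

We now return to the algorithm.

**Proposition 3** *Let assumptions 1, 3 and 4 hold. Let $0<x_0<x'<1$ and $b\in[0,1]$, and suppose that $\nu=F_{x'}-b$ falls. Then $P(V_n^{S_n}(x_0)>b+4\epsilon)\to0$ for every $\epsilon>0$, and $\limsup_nV_n^\infty(x_0)\le b$ almost surely.*

**Proof:** We may assume $b+4\epsilon<1$. All comparisons below are on the cells in $(0,x']$. By (P3), observations in other cells can be discarded. By assumption 1 we can construct i.i.d. variables $\tilde W_k$ with law $F_{x'}$, independent of the positions, such that $W_k\le\tilde W_k$ whenever $X_k\le x'$.

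Put $x_1=(x_0+x')/2$ and define the barrier
$$\psi(x)=b+2\epsilon+\epsilon x+A(x-x_0)_+^2,$$
with $A$ so large that $\psi(x_1)\ge1$.

*(a) One block.* Consider iterations $k+1,\dots,k+m$, where
$$\alpha=\alpha_{k+1},\qquad\tau=\log^2(1/\alpha),\qquad m=\lceil\tau/\alpha\rceil.$$
Suppose that $\alpha$ is small and $S\alpha\ge\tau^7$. Constants will not depend on $\alpha$ or $S$. Starting from $\psi$ at iteration $k$, let $g_j$ be obtained by pushes at the sampled cells with steps $\alpha(\tilde W_j-b)$, and let $\bar g_j$ be obtained with steps $\alpha$. We claim that, with probability at least $1-e^{-c\tau}$,
$$|g_j-\psi|\le C\tau\alpha\quad\text{and}\quad|\bar g_j-\psi|\le C\tau\alpha\quad\text{throughout the block},\tag{9}$$
$$g_{k+m}\le\psi-c\tau\alpha\quad\text{on the cells in }(0,x_1].\tag{10}$$

It suffices to prove this with a Poisson number of observations of mean $m$. Conditioning that number to equal $m$ multiplies probabilities by at most $3\sqrt m=e^{o(\tau)}$.

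Fix a cell $y$ and put $\rho=\psi'(y)\in[\epsilon,\epsilon+2A]$. Take $(y,\psi(y))$ as origin, and measure values in units of $\alpha$ and positions in units of $\alpha/\rho$. Then $g$ becomes a free process with step law $\nu$, run for a time $T=m\alpha/\rho$ of order $\tau$. Its mesh is $w=\rho/(S\alpha)\le CT^{-7}$, and its initial slope is at least $\epsilon/(\epsilon+2A)$. The same holds for $\bar g$ with unit steps. Lemma 3.1 and a union bound over $O(1/\alpha)$ unit intervals give (9).

For (10), take $y\le x_1$. Extending the domain to the left can only raise $g$. So by lemma 3.2 it suffices to bound the rescaled process on $[-2T^4,2T^4]$, at a cost of $2e^{-T}$ in probability. On this interval its initial function differs from linear data by at most $C\alpha T^8\le1$.

If $w>0$, obtain the points by rounding those of a continuous process. Except with probability $e^{-T}$ there are at most $10T^5$ points. Call a point *repeated* if its site is $0$ or the site of an earlier point. The probability of at least $r$ repeated points is then at most $(CT^6w)^r\le e^{-r}$. Once they are deleted, the remaining positions and $0$ have the same order before and after rounding. By (P1), if fewer than $r$ points are repeated, the rounded and continuous processes with linear data differ at $0$ by at most $2r+1$.

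Since $\nu$ falls, there are $s,\kappa>0$ with $v_T(\nu^{[s]})\le-5\kappa T$ for large $T$. By lemmas 3.2 and 3.3, the continuous process ends below $-4\kappa T$ at $0$, except with probability $e^{-s\kappa T}+2e^{-T}$. Taking $r=\lceil\kappa T\rceil$ gives $g_{k+m}(y)\le\psi(y)-\kappa T\alpha$ with probability at least $1-e^{-c\tau}$. Apply this to $O(1/\alpha)$ cells in $(0,x_1]$, chosen so that every cell there has one of them at most $2\alpha$ to its right. Monotonicity gives (10).

*(b) Comparison with DOME.* Assume (9) and (10), and suppose $V_k\le\psi+a$ with $a\ge0$. The steps of DOME are at most $\alpha$, so (P1) gives
$$V_j\le\bar g_j+a\le\psi+a+C\tau\alpha\quad\text{throughout the block}.\tag{11}$$
Call the block *regular* if $\alpha_{k+m}\ge(1-\epsilon)\alpha$. By (9), $g_j\ge b+\epsilon$. In a regular block, if $V_{j-1}\le g_{j-1}+a$, then at the sampled cell
$$(1-\alpha_j)V_{j-1}+\alpha_jW_j\le g_{j-1}+a+\alpha_j(\tilde W_j-b-\epsilon)\le g_{j-1}+a+\alpha(\tilde W_j-b).$$
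By (P1) and induction, $V_{k+m}\le g_{k+m}+a$. Using (10) up to $x_1$, and $V_{k+m}\le1\le\psi$ beyond $x_1$, we obtain
$$V_{k+m}\le\psi+(a-c\tau\alpha)_+.\tag{12}$$

*(c) All blocks.* Divide the iterations after a large $k_0$ into consecutive blocks, and start with $a=1$. Update $a$ by (12) in regular blocks and by (11) in the others. By assumption 4, for large $n$ every block that starts before iteration $n$ satisfies $S_n\alpha\ge\tau^7$. The total probability that (9) or (10) fails in one of these blocks is at most $\sum_{k>k_0}\alpha_k^q$. When $S=\infty$, this bound covers all blocks.

Each irregular block reduces the stepsize at least by the factor $1-\epsilon$. The sum of $\tau\alpha$ over irregular blocks is therefore finite and tends to zero as $k_0\to\infty$. Over all blocks,
$$\sum\tau\alpha\ge\tfrac12\sum m\alpha^2\ge\tfrac12\sum_{k>k_0}\alpha_k^2=\infty.$$
Hence the deterministic sequence $a$ reaches zero. If $k_0$ is large, (11) gives $V_j\le\psi+\epsilon/2$ from then on. Since $\psi(x_0)\le b+3\epsilon$ and $S_n\to\infty$, letting $k_0\to\infty$ proves both assertions. *Q.E.D.*

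**Theorem 1** *Let assumptions 1–4 hold, and let $x\in(0,1)$ be a continuity point of the nondecreasing function $x\mapsto\theta(F_x)$. Then*
$$V_n^{S_n}(x)\to\theta(F_x)\ \text{ in probability},\qquad V_n^\infty(x)\to\theta(F_x)\ \text{ almost surely}.$$

**Proof:** By proposition 3 and its reflection, the estimate at $x$ is asymptotically at most $\theta(F_z)$ for every $z>x$, and at least $\underline\theta(F_z)$ for every $z<x$. It therefore suffices to show that
$$\theta(F_y)\le\underline\theta(F_z)\qquad\text{whenever }y<z.\tag{13}$$

*Case (a).* We show that $\theta(F)\le\underline\theta(F)$ when $F$ has support $[l,u]$, which implies (13).

If $u<b_1<b_2\le1$, then $(F-b_1)^{[1]}$ has no positive steps and cannot rise. By proposition 2, the measure $(F-b_2)^{[-1]}$ falls. It is a constant multiple of $F-b_2$, so $F-b_2$ falls too. Thus $\theta(F)\le u$, and by reflection $\underline\theta(F)\ge l$.

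Suppose now that $\underline\theta(F)<b_1-\epsilon<b_1<b_2<b_2+\epsilon<\theta(F)$. By compactness, all open subintervals of $[l,u]$ of length $\epsilon$ have mass at least some $\eta\in(0,1)$. For $W\sim F$ it follows that
$$P(W>t+\epsilon)\le(1-\eta)P(W>t)\quad(t>b_2),$$
$$P(W<t+\epsilon)\ge(1+\eta)P(W<t)\quad(t<b_2).$$
For small $s$, these inequalities and their reflections give
$$F-(b_2+\epsilon)\preceq(F-b_2)^{[-3s]},\qquad(F-b_1)^{[3s]}\preceq F-(b_1-\epsilon).$$
By proposition 2, $F-(b_2+\epsilon)$ falls or $F-(b_1-\epsilon)$ rises. Either contradicts (2).

*Case (b).* Suppose that $\underline\theta(F_z)<b_1<b_2<\theta(F_y)$, and put $F=F_{(y+z)/2}$. On $[0,1)$ the three distribution functions are separated by a positive constant. So for small $s$,
$$F_y-b_2\preceq(F-b_2)^{[-3s]},\qquad(F-b_1)^{[3s]}\preceq F_z-b_1.$$
Proposition 2 again contradicts (2). *Q.E.D.*

DOME commutes with increasing affine changes of the responses, and with reflection. Apply theorem 1 to a constant family, with $w^0$ in the support. It follows that, among laws with interval support in $[0,1]$, $\theta$ is equivariant under affine maps. In particular it is the centre of such a law when the law is symmetric. For additive noise with interval support, the limit is the regression function plus a constant determined by the noise.

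The next result shows that square summable stepsizes fail even without noise.

**Proposition 4** *Let $S=\infty$, $W_k\equiv1$ and $w^0=0$. If $\alpha_k<1$ is nonincreasing and $\sum\alpha_k^2<\infty$, then $\sup_{k,x}V_k(x)<1$ almost surely.*

**Proof:** By (P2), $1-V_k(x)$ is a product of factors $1-\alpha_i$ along a chain of observations. It suffices to bound $\sum\alpha_i$ uniformly over chains.

Group the indices into ranges $[2^j,2^{j+1})$. Apply the count in (3), with $2^j$ in place of $\lambda T$, to the intervals with endpoints in $2^{-j}\mathbb Z$. By the Borel–Cantelli lemma, almost surely for all large $j$, a chain from group $j$ that spans length $\ell$ has at most $C(\sqrt{2^j\ell}+j)$ points. The pieces of a single chain span lengths $\ell_j$ with $\sum\ell_j\le1$. Apart from finitely many groups, its sum of stepsizes is therefore at most
$$C\sum_j\alpha_{2^j}\big(\sqrt{2^j\ell_j}+j\big)\le C\Big(\sum_j2^j\alpha_{2^j}^2\Big)^{1/2}+C\sum_jj\,\alpha_{2^j}<\infty.$$
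*Q.E.D.*

### 3.4 The limit for binary observations

**Theorem 2** *There is an absolute constant $c>0$ such that the Bernoulli law $B_p$ satisfies*
$$c\sqrt p\le\theta(B_p)\le6\sqrt p\qquad\text{for all }0<p<1.$$

**Proof:** For $\lambda>0$ put $Z(t)=E\,e^{\lambda H_t(0)}$, so that $E\,e^{\lambda H_t(y)}=e^{\lambda y}Z(t)$. By Jensen's inequality, exponential decay of $Z$ implies $\limsup v_t/t<0$. The pathwise bounds below hold on bounded intervals, and their expectations pass to the limit by lemma 3.1 and dominated convergence.

*Upper bound.* Suppose $b=6\sqrt p<1$, and take $\lambda=1$. The measure $(B_p-b)^{[\log2]}$ has positive steps of size at most one at rate $2p$, and steps $-b$ at rate $(1-p)/2>0.48$.

A positive push at $-u<0$ increases $e^{h(0)}$ by at most $e^{h(-u)+1}$. A negative push at $u\in(0,b)$ leaves a value at most $h(u)-b$ at $0$. No other push increases $h(0)$. Thus, in integrated form,
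$$Z'\le\Big(2p\int_0^\infty e^{1-u}du-0.48\int_0^b(1-e^{u-b})\,du\Big)Z\le(2ep-0.16\,b^2)Z.$$
The last coefficient is negative, so $B_p-b$ falls.

*Lower bound.* Let $b=c\sqrt p$ with $c\le1/2$. We show that $B_p-b$ rises. By reflection and monotonicity, it suffices to prove exponential decay of $Z$ when steps $+b$ have rate 2 and steps $-1/2$ have rate $p/2$.

Take $\lambda=20$, $\eta=1/10$ and $T=200/p$, and consider a period $(t,t+T]$. Let $\Lambda(z)$ be $b$ times the length of the longest chain of positive points in $[z,\eta]$ during the period. Define
$$\Xi=\sup_{z\le\eta}\Big(\Lambda(z)-\frac{\eta-z}8\Big)\ge0,\qquad M(y)=\sup_{z\le y}\Big(h_t(z)+\frac{\eta-z}8\Big).$$

If $\Xi>u$, then for some $m>u/b$ there is a chain of $m$ positive points in $[\eta-8bm,\eta]$. By (3), $P(\Xi>u)\le2e^{-u/b}$ for $u\ge16e^3Tb^2=3200e^3c^2$. Since $b\le c$, a small absolute $c$ ensures $E\,e^{2\lambda\Xi}\le2$. Splitting $(-\infty,y]$ into intervals of length $\eta$ gives
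$$E\,e^{\lambda M(y)}\le Z(t)\,e^{\lambda(7y/8+\eta/4)}\sum_{j\ge0}e^{-7\lambda\eta j/8}\le2Z(t)\,e^{\lambda(7y/8+\eta/4)}.\tag{14}$$

Discarding the negative points shows that $h\le M(\eta)+\Xi$ to the left of $\eta$ throughout the period. With probability $1-e^{-10}$, a negative point falls in $(0,\eta)$ during the period. In that case keep one such point and discard the other negative points.

Immediately after it, all values on $[-1,0]$ are at most $M(\eta)+\Xi-1/2$, and a later chain within $[-1,0]$ adds at most $\Xi+11/80$. A later chain that starts to the left of $-1$ can be joined to the earlier chain that bounds its starting value, and so yields at most $M(-1)+\Xi$. Hence
$$h_{t+T}(0)\le2\Xi+\max\{M(\eta)-29/80,\ M(-1)\}.$$
The past, the positive points and the negative points are independent. By (14),
$$Z(t+T)\le4Z(t)\big(e^{9/4-10}+e^{-5}+e^{-17}\big)\le Z(t)/2.$$
Since $Z$ is bounded on $[0,T]$, it decays exponentially. Therefore $\theta(B_p)\ge\underline\theta(B_p)\ge b$. *Q.E.D.*

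The bias also occurs under assumption 2(a). A law with support $[0,1]$, mass at least $p$ at $1$ and mean at most $2p$ dominates $B_p$, and so has $\theta\ge c\sqrt p$.

## 4 Conclusions

On a fixed grid, the monotonicity step of DOME does not affect the limit. On a fine grid it determines the limit. Under assumptions 1–4 the algorithm still converges, but its target is the location parameter $\theta$. This agrees with the mean for symmetric laws with interval support, and it can exceed the mean by an unbounded factor for rare events.

We have not obtained a closed formula for $\theta$, a rate of convergence, or a result for unbounded noise. If both alternatives in assumption 2 fail, proposition 3 and its reflection still bound the estimates in terms of $\underline\theta$ and $\theta$. We have not proved that these two parameters coincide for every law.
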